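\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newcommand{\Sp}{\mathbb S^{d-1}}
\newcommand{\proj}{\mathbf P}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\bone}{\mathbf 1}
\newcommand{\de}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\paragraph}[1]{\par\smallskip\noindent\textbf{#1}\hspace{1em}\ignorespaces}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title[Kingman's coalescent and causal attention]{Kingman's Coalescent as the Scaling Limit of Deep Long-Context Causal Attention}
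\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We follow $n$ independent uniform tokens on $\Sp$ through the causal self-attention dynamics with identity weight matrices, from the input until they collapse to a point. We assume that $d\ge(\log n)^{C}$ and that the inverse temperature satisfies $\beta\ge C\sqrt{d\log n}$. Up to the constant, this is the scale at which a single attention layer becomes selective. We prove that the tokens form tight clusters which merge two at a time, and that after an explicit change of the depth variable the merging process converges to Kingman's coalescent. This gives limit laws for the number, the centers and the masses of the metastable clusters, and for the depth of complete collapse. In particular, given the number of macroscopic clusters, their masses are asymptotically uniform on the simplex. We also find the number of clusters at all earlier depths when $\beta\gg\sqrt{d\log n}$, and show that this formula fails at the critical scale.
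\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Bruno, Chen, Lin, Polyanskiy and Rigollet~\cite{BCLPR} determined what one softmax layer does to a long random context. The layer becomes selective once the inverse temperature $\beta$ resolves the gaps between the best scores. For $n$ keys on a sphere $\Sp$ of fixed dimension, this happens at $\beta\asymp n^{2/(d-1)}$. When $d\gg\log n$ the scores are nearly Gaussian with variance $1/d$, and the same criterion gives the scale of the Random Energy Model~\cite{Der,GG},
\[
\beta\asymp\sqrt{d\log n}.
\]
For comparison, standard dot-product attention between tokens of norm $\sqrt d$ corresponds to $\beta=\sqrt d$. The logarithmic rescaling used for long contexts~\cite{Nak} corresponds to $\beta\asymp\sqrt d\log n$.

A language model applies attention many times, under a causal mask. Each token is both a query and a key, so the independence behind the one-layer theory is lost after the first layer. The usual idealization~\cite{GLPR,KPR} treats depth as a continuous time $t$:
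\begin{equation}\label{eq:csa}
\frac{\mathrm dx_k}{\mathrm dt}=\proj_{x_k}\sum_{j\le k}\frac{e^{\beta\ip{x_k}{x_j}}}{\sum_{l\le k}e^{\beta\ip{x_k}{x_l}}}\,x_j,
\qquad k=1,\dots,n,
\end{equation}
where $x_k\in\Sp$ and $\proj_x=\mathrm{Id}-xx^\top$. Karagodin, Polyanskiy and Rigollet~\cite{KPR} proved that almost every trajectory collapses onto $x_1(0)$. Their simulations show that it first passes through long-lived states with several clusters. These metastable states are the nontrivial representations that the model produces, and they are the subject of this paper.
\begin{quote}
\emph{For a long random context and a selective temperature, which clusters form, how many tokens does each contain, and at what depths do they merge?}
\end{quote}

\paragraph{Our contributions.}
We answer this question when $d\ge(\log n)^{C_0}$ and $\beta\ge C_0\sqrt{d\log n}$, for an absolute constant $C_0$. The context may therefore be longer than any power of the dimension.
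\begin{itemize}
\item[\textbf{(C1)}] \emph{The trajectory is a sequence of binary mergers.} Outside $n-1$ short disjoint intervals of depth, the tokens form tight, nearly orthogonal clusters. Each cluster sits near the initial position of its earliest token (Theorem~\ref{thm:merge}).
\item[\textbf{(C2)}] \emph{The scaling limit is Kingman's coalescent.} In an explicit clock, the mergers among any finitely many tokens converge to the process in which each pair of clusters merges at rate one. The limit does not depend on the positions of these tokens in the context (Theorem~\ref{thm:kingman}).
\item[\textbf{(C3)}] \emph{Limit laws for the metastable states.} At a fixed clock value the number of clusters has a finite limit law, and each cluster holds a positive fraction of the context. Given their number, the fractions are uniform on the simplex (Corollary~\ref{cor:mass}).
\item[\textbf{(C4)}] \emph{A coarsening law with a sharp range of validity.} At a small clock value $u$, the first $k$ tokens form about $(1/k+u/2)^{-1}$ clusters. Within our range of parameters, this law holds at all scales if and only if $\beta\gg\sqrt{d\log n}$ (Theorem~\ref{thm:count}).
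\end{itemize}

\paragraph{Related work.}
The closest work is~\cite{KPR}, which proposes that the cluster centers are early tokens selected by a R\'enyi parking rule. For $d=2$ it proves that sufficiently isolated tokens stay nearly fixed for a long time, and that artificially frozen centers attract the other tokens. It leaves open whether the actual centers collect the other tokens. Our results settle the high-dimensional version of this question.

For attention without a mask, Geshkovski, Koubbi, Polyanskiy and Rigollet~\cite{GKPR} prove that separated clusters persist for exponentially long times. They also obtain a sequence of mergers for fixed $n$, for a modified dynamics on the circle with prepared initial data. Bruno, Pasqualotto and Agazzi describe the onset of clustering~\cite{BPA1} and the motion of the closest pair of clusters up to the first collision~\cite{BPA2}. Gao, Yang and Chen~\cite{GYC} study condensation and slow coarsening for $d\asymp n$ by simulations and stability arguments. Duerinckx, Geshkovski and Rossi~\cite{DGR} develop a kinetic theory of causal attention. We know of no earlier result that follows the unmodified dynamics through all of its successive mergers, from random data, as $n\to\infty$.

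The limit object is due to Kingman~\cite{Kin}. Its representation by ordered particles, in which later particles join earlier ones, comes from the lookdown construction of Donnelly and Kurtz~\cite{DK}. We control the contraction of a cluster through its smallest inner product, as in~\cite{GLPR,GKPR}.

\paragraph{Notation.}
We write $[k]=\{1,\dots,k\}$ and $a\wedge b=\min(a,b)$. The standard normal density and distribution function are $\varphi$ and $\Phi$. All limits are taken as $n\to\infty$.

\paragraph{Organization.}
Section~\ref{sec:setup} gives the assumption and the definitions. Section~\ref{sec:traj} states the limit of the trajectory, and Section~\ref{sec:clusters} states the results on cluster numbers and masses. The proofs are in the appendices.

\section{Setup}\label{sec:setup}

Fix a sufficiently large absolute constant $C_0$. We do not optimize it.

\begin{assumption}[High dimension and selective temperature]\label{a:main}
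The tokens $x_1(0),\dots,x_n(0)$ are independent and uniform on $\Sp$ and evolve by~\eqref{eq:csa}. The parameters $d=d_n$ and $\beta=\beta_n$ satisfy
\[
d\ge(\log n)^{C_0},\qquad \beta\ge C_0\sqrt{d\log n}.
\]
\end{assumption}

No upper bound on $d$ or $\beta$ is imposed.

\smallskip\noindent\emph{The clock.}
We measure depth by the increasing bijection of $(0,\infty)$ given by
\begin{equation}\label{eq:clock}
u(t)=-\log\Phi\Bigl(\sqrt d\,\Bigl(1-\frac{\log(\beta t)}{\beta}\Bigr)\Bigr),
\qquad
t(u)=\frac1\beta\exp\Bigl(\beta-\frac{\beta}{\sqrt d}\,\Phi^{-1}(e^{-u})\Bigr).
\end{equation}

\smallskip\noindent\emph{Histories.}
A \emph{history} on $[k]$ assigns to each $2\le j\le k$ a \emph{parent} $p_j<j$ and a \emph{departure time} $t_j\in(0,t_{p_j})$, where $t_1=\infty$. The \emph{lineage} of $j$ is the sequence $j,p_j,p_{p_j},\dots,1$. The \emph{leader} $\pi_j(t)$ is the first element of this sequence whose departure time exceeds $t$. Tokens with the same leader form a \emph{block}, and the leader is its least element. Thus at time $t_j$ the block of $j$ joins the block of $p_j$. We use the same terms after any increasing change of time.

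\smallskip\noindent\emph{Kingman's coalescent.}
This is the Markov process on partitions of $\mathbb N$ whose restriction to each $[r]$ starts from singletons and merges each pair of blocks at rate one. We use the following facts from~\cite{Kin}. The number of blocks $N(u)$ is finite for $u>0$, and it is a pure death chain started from infinity that leaves state $m$ at rate $\binom m2$. The blocks have asymptotic frequencies. Given $N(u)=m$, these frequencies, listed in random order, are uniform on the simplex $\{f\in[0,1]^m:\sum_i f_i=1\}$.

\section{Scaling limit of the trajectory}\label{sec:traj}

\subsection{A heuristic explanation for the coalescent}

While two tokens are nearly orthogonal, their inner product obeys $\mathrm dg/\mathrm dt\approx e^{-\beta(1-g)}$. It hardly changes until depth $\beta^{-1}e^{\beta(1-g(0))}$, and then it increases abruptly. Because of the mask, only the later token moves. Since $\sqrt d\,g(0)$ is nearly standard normal, the clock value at this depth is nearly exponential with mean one. Suppose that all pairs behaved in this way independently. Then any two surviving leaders would merge at rate one, which is Kingman's rule.

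This argument ignores three effects. A token pulled equally by two clusters can be trapped at a saddle. A cluster pulls in proportion to its size, which changes the merger rates at leading order when $\beta\asymp\sqrt{d\log n}$. Finally, the $\binom n2$ inner products are far from jointly independent when $n\gg d$. We exclude the first effect by a volume estimate. For the other two, we compare the dynamics with a size-dependent merging process, one token at a time, and show that the errors along a lineage are summable.

\subsection{Binary mergers}

\begin{theorem}[Structure of the trajectory]\label{thm:merge}
Under Assumption~\ref{a:main}, with probability $1-O(n^{-2})$ there are a history $(t_k,p_k)_{2\le k\le n}$ and disjoint intervals $[t_k,t_k']$, with $t_k'\le(1+n^{-10})t_k$, that have the following property. For every $t\ge0$ outside these intervals and every $j\in[n]$, the leader $a=\pi_j(t)$ satisfies
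\[
\|x_j(t)-x_a(t)\|\le2e^{-\beta/4},\qquad \|x_a(t)-x_a(0)\|\le440\sqrt{(\log n)/d},
\]
and distinct leaders have inner product at most $400\sqrt{(\log n)/d}$ in absolute value. Any deterministic depth lies outside the intervals with probability $1-O(n^{-2})$.
\end{theorem}

The proof is in Appendix~\ref{app:merge}. From now on the \emph{clusters} are the blocks of this history.

\subsection{The coalescent limit}

\begin{theorem}[Kingman limit]\label{thm:kingman}
Under Assumption~\ref{a:main}, fix $r\ge2$ and let $i_1,\dots,i_r\in[n]$ be distinct deterministic positions, which may depend on $n$. Let $U_{\ell\ell'}$ be the clock value at which $i_\ell$ and $i_{\ell'}$ first belong to the same cluster. Then
\[
(U_{\ell\ell'})_{\ell<\ell'}\longrightarrow(U^{\rm K}_{\ell\ell'})_{\ell<\ell'}\qquad\text{in distribution},
\]
where $U^{\rm K}_{\ell\ell'}$ is the time at which $\ell$ and $\ell'$ merge in Kingman's coalescent. Consequently, jointly for finitely many fixed $u>0$,
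\[
\bigl(\ip{x_{i_\ell}(t(u))}{x_{i_{\ell'}}(t(u))}\bigr)_{\ell<\ell'}\longrightarrow\bigl(\bone\{U^{\rm K}_{\ell\ell'}\le u\}\bigr)_{\ell<\ell'}\qquad\text{in distribution}.
\]
\end{theorem}

The limit is exchangeable although~\eqref{eq:csa} is not. The first two tokens interact only with each other, while the last two are influenced by the whole context, yet both pairs merge at an asymptotically exponential clock value with mean one. The proof is in Appendix~\ref{app:kingman}.

\section{Scaling limits of cluster numbers and masses}\label{sec:clusters}

Let $N_k(u)$ be the number of clusters among the first $k$ tokens at clock value $u$.

\subsection{Macroscopic clusters}

\begin{corollary}[Metastable states]\label{cor:mass}
Under Assumption~\ref{a:main}, fix $u>0$. The set of leaders at clock value $u$ and the fractions of the $n$ tokens in their clusters converge jointly in distribution to the least elements and the frequencies of the blocks of Kingman's coalescent at time $u$. In particular:
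\begin{enumerate}
\item $N_n(u)\to N(u)$ in distribution.
\item Given $N_n(u)=m$, the $m$ fractions, in random order, are asymptotically uniform on the simplex.
\item The clock value of the last merger converges in distribution to $\sum_{m\ge2}e_m/\binom m2$, where the $e_m$ are independent exponential variables with mean one.
\end{enumerate}
\end{corollary}

So the centers are among the first $O_{\PP}(1)$ tokens, and each collects a positive fraction of the context. Neither the clock~\eqref{eq:clock} nor the limit in (3) involves $n$. Within Assumption~\ref{a:main}, a longer context therefore does not bring complete collapse forward on the scale of the clock.

\subsection{Coarsening}

\begin{theorem}[Number of clusters]\label{thm:count}
Let Assumption~\ref{a:main} hold.
\begin{enumerate}
\item \textbf{Supercritical regime.} If $\beta/\sqrt{d\log n}\to\infty$, then for all sequences $k=k_n\le n$ and $u=u_n>0$ with $k\to\infty$ and $u\to0$,
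\begin{equation}\label{eq:count}
\Bigl(\frac1k+\frac u2\Bigr)N_k(u)\longrightarrow1\qquad\text{in probability}.
\end{equation}
\item \textbf{Critical regime.} If $\beta/\sqrt{d\log n}\to b<\infty$, then \eqref{eq:count} fails for some sequences with $k\asymp n$ and $u\asymp1/n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:count}. In~\cite{KPR}, a token is called a strong R\'enyi center if a given cap around it contains no earlier token. For caps of measure $u$ with $1/n\ll u\ll1$, the expected number of such tokens is $\sum_{k<n}(1-u)^k\sim1/u$. In the supercritical regime there are twice as many clusters. This agrees with the numerical observation in~\cite{KPR} that strong centers do not account for all clusters.

\section{Conclusion}

In high dimension and at selective temperatures, causal attention organizes a random context into a random binary tree, and the limit of this tree is Kingman's coalescent. The results concern identity weight matrices, continuous depth, and depths exponential in $\beta$. They do not cover fixed dimension or attention without a mask. We have shown that the scale $\sqrt{d\log n}$ is sharp for the coarsening law~\eqref{eq:count}. Whether Theorem~\ref{thm:kingman} also fails below this scale remains open.

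\appendix

\section{Notation and Shared Lemmas}\label{app:prelim}

Appendix~\ref{app:merge} reduces the differential equation to a history. Appendix~\ref{app:kernel} finds the law of one departure given the earlier tokens. Appendix~\ref{app:count} counts the leaders, and Appendix~\ref{app:kingman} follows the lineages.

Throughout, $n$ is large. Constants $C,c>0$ and implied constants are absolute unless stated otherwise, and $o(\cdot)$ is uniform in the token indices. Set $L=\log n$ and
\begin{gather*}
s=\frac{\beta}{\sqrt d},\qquad \theta=\frac{7\sqrt L}{s}\le\frac7{C_0},\qquad
\gamma=4\sqrt{\frac Ld},\qquad q=e^{-\beta\gamma}\le n^{-4C_0},\\
\varepsilon=\gamma+\frac1n,\qquad \delta=30\sqrt{\varepsilon L},\qquad \eta=L^{-C_0/5}.
\end{gather*}
Assumption~\ref{a:main} gives $\gamma\to0$, $e^{-\beta/4}=o(\gamma^2)$ and $L^{3/2}\delta=o(\eta)$.

We use the time $\tau=\beta e^{-\beta}t$, and dots denote derivatives in $\tau$. With $g_{jk}=\ip{x_j}{x_k}$, equation~\eqref{eq:csa} becomes
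\begin{equation}\label{eq:ode}
\dot x_k=\sum_{j<k}w_{kj}\proj_{x_k}x_j,\qquad
w_{kj}=\frac{e^{\beta g_{jk}}}{\beta(1+W_k)},\qquad W_k=\sum_{j<k}e^{-\beta(1-g_{jk})}.
\end{equation}
Write $x_k(0)=\xi_k/\|\xi_k\|$ with independent standard Gaussian vectors $\xi_k$, and put $Z_{ak}=\ip{x_a(0)}{\xi_k}$ for $a<k$. Let $\cF_k$ be generated by $\xi_1,\dots,\xi_k$ and by independent auxiliary variables, one for each of these tokens, which we use for couplings. Because of the mask, the entire trajectories of the first $k$ tokens are $\cF_k$-measurable.

For a history with departure times $\sigma_j$ in the time $\tau$, and for $a<k$, define
\[
M_{ak}(\tau)=\#\{j<k:\pi_j(\tau)=a\},\qquad I_{ak}(\tau)=\int_0^\tau M_{ak}.
\]
These depend only on the history on $[k-1]$. The function $M_{ak}$ is at least one and nondecreasing before $\sigma_a$, and it vanishes afterwards. Also $\sum_{a<k}M_{ak}=k-1$.

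The clock~\eqref{eq:clock} equals $H_0(-s^{-1}\log\tau)$, where $H_0=-\log\Phi$. We modify its extreme tail. Let $y_0=6\sqrt L$, let $H=H_0$ on $(-\infty,y_0]$, and extend $H$ to $[y_0,\infty)$ as the decaying exponential that makes it $C^1$. Then $|H-H_0|\le H(y_0)\le n^{-18}$. Put
\[
\Psi(\tau)=H(-s^{-1}\log\tau).
\]
In the appendices the clock is $u=\Psi(\tau)$. We will see that, with high probability, no departure occurs in the range where the two clocks differ.

\begin{lemma}[Properties of the clock]\label{lem:psi}
We have $|H'|\le7\sqrt L\,H$. The function $\Psi$ is increasing and concave with $\Psi(0+)=0$. The function $\tau\Psi'(\tau)$ is increasing and is at most $\theta\Psi(\tau)$.
\end{lemma}

\begin{proof}
With $\lambda=\varphi/\Phi$ we have $H_0'=-\lambda$, $H_0''=\lambda\,(y+\lambda)$ and $0<y+\lambda(y)\le\max(y,0)+1$. The exponential extension has rate $y_0+o(1)$. Hence $0<H''\le7\sqrt L\,|H'|$ away from $y_0$, and integrating from $+\infty$ gives the first claim. The others follow from $\tau\Psi'=|H'|/s$ and $(s\tau)^2\Psi''=H''-s|H'|$.
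\end{proof}

\begin{lemma}[Gaussian orthants]\label{lem:orthant}
Let $(Y_a)$ be at most $n$ jointly Gaussian variables with $|\EE Y_a|\le\sqrt{\gamma L}$, whose covariance matrix is entrywise within $2\gamma$ of the identity. For all real numbers $(y_a)$,
\[
\prod_a\Phi(y_a-\delta)-n^{-10}\le\PP(Y_a\le y_a\text{ for all }a)\le\prod_a\Phi(y_a+\delta)+n^{-10}.
\]
\end{lemma}

\begin{proof}
Slepian's inequality~\cite{Sle} states that, among centered Gaussian vectors with given variances, the probability of a lower orthant is nondecreasing in the covariances. Let $Y'$ have independent standard normal coordinates.

For the lower bound, add one common $\mathcal N(0,2\gamma)$ variable to all coordinates of $Y-\EE Y$, which makes the covariances nonnegative. Add independent centered Gaussians of variance at most $4\gamma$ to the coordinates of $Y'$ so that the variances match, and apply Slepian's inequality. For the upper bound, add the common variable to $Y'$ and the independent ones to $Y-\EE Y$. With probability at least $1-n^{-11}$, all added variables are at most $14\sqrt{\gamma L}$ in absolute value. Removing them and the means shifts the thresholds by at most $\delta$.
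\end{proof}

\section{Binary Mergers: Proof of Theorem~\ref{thm:merge}}\label{app:merge}

Let $\sigma_1=\infty$, and for $k\ge2$ define
\[
\sigma_k=\inf\Bigl\{\tau:\max_{j<k}|g_{jk}(\tau)|\ge100\gamma\Bigr\},\qquad
\Lambda_k(\tau)=\int_0^\tau\sum_{j<k}w_{kj}.
\]
Note that $\|x_k(\tau)-x_k(0)\|\le\Lambda_k(\tau)$, and that $x_1$ does not move.

\subsection{A volume estimate}

Before $\sigma_k$, the flow that carries token $k$ expands volume at a rate proportional to the total pull on it. A large total pull is therefore unlikely, and this will exclude ties.

\begin{lemma}\label{lem:volume}
For every finite $\cF_{k-1}$-measurable $\tau\ge0$,
\[
\EE\bigl[e^{0.99\beta\Lambda_k(\tau)}\bone\{\tau<\sigma_k\}\bigm|\cF_{k-1}\bigr]\le1.
\]
\end{lemma}

\begin{proof}
Given $\cF_{k-1}$, the map $x_k(0)\mapsto x_k(\tau)$ is the flow of a smooth time-dependent vector field on $\Sp$. It is a diffeomorphism, so its Jacobian has mean one under the uniform law. The Jacobian is the exponential of the divergence integrated along the trajectory. The field $x\mapsto\proj_xv$ has divergence $-(d-1)\ip xv$. Hence the field in~\eqref{eq:ode} has divergence at least
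\[
\sum_{j<k}w_{kj}\bigl[\beta(1-g_{jk}^2)-d\,|g_{jk}|-\beta W_k\bigr].
\]
Before $\sigma_k$ we have $g_{jk}^2=o(1)$, $d\,|g_{jk}|\le400\beta/C_0$ and $W_k\le ne^{-\beta/2}=o(1)$. So the divergence is at least $0.99\beta\dot\Lambda_k$.
\end{proof}

Let $\Omega_k$ be the event that the following hold for every $2\le j\le k$.
\begin{itemize}
\item[(a)] $\bigl|\|\xi_j\|-\sqrt d\bigr|\le3\sqrt L$, and $|Z_{aj}|\le3\sqrt L$ for all $a<j$.
\item[(b)] $\Lambda_j(\sigma_j\wedge q^{-2})\le110\gamma$.
\item[(c)] For each $i<j$ with $q^{20}\le\sigma_i<\infty$, either $\sigma_j\le\sigma_i-q^{20}$ or $\Lambda_j(\sigma_i-q^{20})\le\gamma$.
\end{itemize}
Condition (a) implies
\begin{equation}\label{eq:gZ}
|g_{aj}(0)|\le\gamma,\qquad \beta g_{aj}(0)=sZ_{aj}+O(\beta\gamma^2).
\end{equation}
Given $\cF_{k-1}$, condition (a) fails for $j=k$ with probability $o(n^{-3})$, by Gaussian tail bounds. Condition (c) fails with probability at most $nq^{0.99}$, by Lemma~\ref{lem:volume} and Markov's inequality. For (b), note that $\beta\dot\Lambda_k\le nq^{-100}$ before $\sigma_k$. Integrating Lemma~\ref{lem:volume} over $\tau\le q^{-2}$ gives
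\[
\EE\bigl[e^{0.99\beta\Lambda_k(\sigma_k\wedge q^{-2})}\bigm|\cF_{k-1}\bigr]\le1+nq^{-102},
\]
so (b) fails with probability at most $q^6$. Therefore
\begin{equation}\label{eq:good}
\PP(\Omega_k^c\mid\cF_{k-1})\le n^{-3}\qquad\text{on }\Omega_{k-1}.
\end{equation}

\subsection{The trajectory on the good event}

Call $[\sigma_j,\sigma_j+q^{90}]$ the \emph{window} of $j\ge2$.

\begin{proposition}\label{prop:det}
On $\Omega_k$ there are parents $p_j$, each determined by $\xi_1,\dots,\xi_j$, such that $(\sigma_j,p_j)_{2\le j\le k}$ is a history with the following properties. All indices range over $[k]$, and $j\ge2$.
\begin{itemize}
\item[(P1)] $q^2\le\sigma_j<q^{-2}$, and $|\sigma_i-\sigma_j|\ge q^{20}$ for $i\ne j$.
\item[(P2)] Put $\Lambda_{aj}(\tau)=\int_0^\tau\sum_{l<j:\,\pi_l=a}w_{jl}$. For $\tau\le\sigma_j$,
\[
x_j(\tau)=x_j(0)+\sum_{a<j}\Lambda_{aj}(\tau)x_a(0)+O(\gamma\varepsilon),\qquad\sum_{a<j}\Lambda_{aj}(\tau)=\Lambda_j(\tau)\le110\gamma.
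\]
\item[(P3)] For $a<j$ we have $\log I_{aj}(\sigma_j)\le-\beta g_{aj}(0)+C\beta\gamma\varepsilon$. For $a=p_j$ we also have $\log I_{aj}(\sigma_j)\ge-\beta g_{aj}(0)-C\beta\gamma\varepsilon$.
\item[(P4)] If $a<j$ and $\tau\le(\sigma_a\wedge\sigma_j)-q^{20}$, then $|g_{aj}(\tau)|\le22\gamma$. At time $\sigma_j$ we have $g_{p_jj}=(100+o(1))\gamma$, and $|g_{lj}|\le14\gamma$ for every $l\ne p_j$ with $\sigma_l>\sigma_j$.
\item[(P5)] Outside the windows, $\ip{x_l}{x_{\pi_l}}\ge1-e^{-\beta/2}$ for all $l$. In the window of $j$, this still holds for $l$ outside the newly merged block. For $l$ in that block and every unit vector $v$,
\[
|\ip{x_l(\tau)}v|\le\tfrac32\max\bigl(|\ip{x_j(\sigma_j)}v|,|\ip{x_{p_j}(\sigma_j)}v|\bigr)+o(\gamma).
\]
\end{itemize}
\end{proposition}

\begin{proof}
We use induction on $k$, the case $k=1$ being trivial. Assume the proposition for $k-1$. Steps 1--3 prove (P1)--(P4) for $k$, and in these steps the windows are those of the tokens $j<k$. Step 4 deduces (P5). The error constants are derived from the explicit numerical bounds each time, so they do not grow with $k$.

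\smallskip\noindent\emph{Step 1. Earlier mergers hardly affect token $k$.}
By (P2) and~\eqref{eq:gZ}, $|\ip{x_a(\tau)}{x_k(0)}|\le(1+o(1))\gamma$ for $a<k$ and $\tau\le\sigma_a$. With (P5), this gives at all times
\[
|g_{lk}|\le2\gamma+\Lambda_k\quad(l<k),\qquad\text{and hence}\qquad\beta\dot\Lambda_k\le nq^{-2}e^{\beta\Lambda_k}.
\]
It follows that if $\Lambda_k(\tau_0)\le\gamma$, then
\begin{equation}\label{eq:slow}
\beta\Lambda_k(\tau_0+2q^{20})-\beta\Lambda_k(\tau_0)\le q^{15},
\qquad \max_{l<k}|g_{lk}|\le4\gamma\ \text{ on }[0,\tau_0+2q^{20}].
\end{equation}
Apply this with $\tau_0=\sigma_j-q^{20}$ and use (c). For each $2\le j<k$ we get $|\sigma_k-\sigma_j|\ge q^{20}$, and $|g_{jk}(\sigma_j)|\le4\gamma$ if $\sigma_k>\sigma_j$. Moreover, the total increase of $\beta\Lambda_k$ over the windows that precede $\sigma_k$ is at most $q^{14}$.

\smallskip\noindent\emph{Step 2. The equation for one inner product.}
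Let $T=\sigma_k\wedge q^{-2}$. Before $T$ and outside the windows,
\[
\|\proj_{x_k}x_l-x_{\pi_l}(0)\|\le100\gamma+2e^{-\beta/4}+110\gamma\qquad(l<k).
\]
By (b) and Step 1, integrating~\eqref{eq:ode} gives (P2) for $j=k$ and $\tau\le T$. Take the inner product of the expansions (P2) for $a$ and for $k$. By~\eqref{eq:gZ},
\begin{equation}\label{eq:g}
g_{ak}(\tau)=g_{ak}(0)+\Lambda_{ak}(\tau)+O(\gamma\varepsilon),\qquad\tau\le T\wedge\sigma_a.
\end{equation}
In this range and outside the windows, every token $l<k$ of the block of $a$ has $g_{lk}=g_{ak}+o(\gamma^2)$. Also $W_k\le1/n\le\beta\gamma\varepsilon$. Thus
\begin{equation}\label{eq:blowup}
-\frac{\mathrm d}{\mathrm d\tau}e^{-\beta\Lambda_{ak}}=M_{ak}\exp\bigl(\beta g_{ak}(0)+O(\beta\gamma\varepsilon)\bigr).
\end{equation}
Both sides have integral $O(q^{14})$ over the windows. So, for $\tau\le T\wedge\sigma_a$,
\begin{equation}\label{eq:integrated}
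1-e^{-\beta\Lambda_{ak}(\tau)}+O(q^{14})=I_{ak}(\tau)\exp\bigl(\beta g_{ak}(0)+O(\beta\gamma\varepsilon)\bigr).
\end{equation}
For $a=1$ this gives $T\le I_{1k}(T)\le2q^{-1-o(1)}$. Hence $T=\sigma_k<q^{-2}$.

\smallskip\noindent\emph{Step 3. The parent of $k$.}
The time $\sigma_k$ lies outside the windows, and $|g_{lk}(\sigma_k)|=100\gamma$ for some $l<k$. Let $p_k=\pi_l(\sigma_k)$. By~\eqref{eq:g}, at time $\sigma_k$ we have $g_{p_kk}=(100+o(1))\gamma$ and $\Lambda_{p_kk}\ge98\gamma$. By (b), every other leader $a<k$ then has $\Lambda_{ak}\le12\gamma$, so $|g_{ak}|\le14\gamma$. In particular $p_k$ is unique.

Equation~\eqref{eq:integrated} at time $\sigma_k\wedge\sigma_a$ gives (P3). It follows that $\sigma_k\ge I_{p_kk}(\sigma_k)/n\ge q^2$, which completes (P1). Finally, let $\tau\le(\sigma_a\wedge\sigma_k)-q^{20}$. At least half of $[\tau,\tau+q^{20}]$ lies outside the windows, so~\eqref{eq:blowup} gives
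\[
e^{-\beta\Lambda_{ak}(\tau)}\ge\tfrac12q^{20}\exp\bigl(\beta g_{ak}(0)-o(\beta\gamma)\bigr).
\]
By~\eqref{eq:g}, $|g_{ak}(\tau)|\le22\gamma$. This completes (P4).

\smallskip\noindent\emph{Step 4. Blocks follow their leaders.}
Let $S\subset[k]$ be a block with leader $a$, and let $f=\min_{l\in S}g_{al}$. Suppose that $|g_{lm}|\le h$ for all $l\in S$ and $m\in[k]\setminus S$. Then the tokens outside $S$ contribute at most $\omega=ne^{\beta h}/\beta$ to the speed of any token of $S$. In particular $\|\dot x_a\|\le\omega$. If $f\ge0$ and $l$ attains the minimum, each earlier $m\in S$ contributes $w_{lm}(g_{am}-g_{lm}f)\ge0$ to $\ip{\dot x_l}{x_a}$. Keeping only $m=a$, we get almost everywhere
\begin{equation}\label{eq:contract}
\dot f\ge\frac{e^{\beta f}(1-f^2)}{n\beta}-2\omega.
\end{equation}
Call $S$ \emph{tight} if $f\ge1-e^{-\beta/2}$. For $h\le101\gamma$, the right side of~\eqref{eq:contract} is positive when $1-f\in[e^{-\beta/2},2e^{-\beta/2}]$. Distinct leaders have $|g|\le100\gamma$ by the definition of the departure times. By continuity, if all blocks are tight at time zero or at the end of a window, they stay tight until the next window.

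Now consider the window of $j\le k$, with all blocks tight just before it. Let $S$ be the newly merged block. By (P1) and (P4), inner products between different blocks are at most $(22+o(1))\gamma$ in absolute value at time $\sigma_j$. We argue up to the first time in the window at which one of them reaches $40\gamma$. Until then we may take $\omega=q^{-41}/\beta$, and $\omega q^{90}=o(\gamma)$. The other blocks stay tight, and their leaders move by $o(\gamma)$.

Put $z=x_j(\sigma_j)+x_{p_j}(\sigma_j)$. Then $\|z\|\le3/2$, and $\min_{l\in S}\ip{x_l}z\ge1$ at time $\sigma_j$. As in the proof of~\eqref{eq:contract}, this minimum decreases at rate at most $2\omega$, so it stays above $1/2$. The points $y_l=x_l/\ip{x_l}z$, $l\in S$, satisfy
\[
\dot y_l=\sum_{m\in S,\,m<l}w_{lm}\frac{\ip{x_m}z}{\ip{x_l}z}\,(y_m-y_l)+O(\omega).
\]
So for every unit vector $v$, the quantity $\max_{l\in S}\ip{y_l}v$ increases by at most $o(\gamma)$. This gives the last bound in (P5). Take for $v$ the position of another leader at time $\sigma_j$. We find that inner products between different blocks are at most $(33+o(1))\gamma$ in absolute value. The value $40\gamma$ is therefore not reached during the window.

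It remains to show that $S$ becomes tight. Initially $f\ge99\gamma$. By log-concavity, $e^{\beta f}(1-f^2)\ge q^{-99}/2$ on $[99\gamma,1-e^{-\beta/2}]$, so on this interval the first term in~\eqref{eq:contract} exceeds $4\omega$. The time needed to cross the interval is at most
\[
2n\beta\int_{99\gamma}^{1-e^{-\beta/2}}\frac{e^{-\beta f}}{1-f^2}\de f\le5nq^{99}+2n\beta e^{-\beta/4}<q^{90},
\]
where we split the integral at $3/4$. Thus all blocks are tight at the end of the window. Going through the windows in order proves (P5).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:merge}]
By~\eqref{eq:good}, $\PP(\Omega_n^c)\le n^{-2}$. On $\Omega_n$, take the history of Proposition~\ref{prop:det} and its windows, expressed in the time $t$. The stated bounds follow from (P1), (P2), (P5) and the definition of $\sigma_k$.

Let $\tau$ be deterministic. If $\tau<q^2$, it lies in no window. Otherwise, by Lemma~\ref{lem:volume}, with probability at least $1-nq^{0.99}$ every $k$ has either $\sigma_k\le\tau-q^{20}$ or $\Lambda_k(\tau-q^{20})\le\gamma$. In the second case $\sigma_k>\tau$ by~\eqref{eq:slow}. In both cases $\tau$ is outside the window of $k$.
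\end{proof}

\section{The Law of One Departure}\label{app:kernel}

We now express histories in the clock $u=\Psi(\tau)$ and write $u_k=\Psi(\sigma_k)$. On $\Omega_n$, (P3) and~\eqref{eq:gZ} give $-s^{-1}\log\sigma_k\le4\sqrt L<y_0$. So the modification of the clock affects no departure.

Given a history on $[k-1]$, define the following functions of $u=\Psi(\tau)$:
\[
R_{ak}=\Psi(I_{ak}(\tau)),\qquad
r_{ak}=\frac{\mathrm dR_{ak}}{\mathrm du}=\frac{M_{ak}\Psi'(I_{ak})}{\Psi'(\tau)},\qquad
\Gamma_k=\sum_{a<k}R_{ak}.
\]
While $a$ is a leader, $\tau\le I_{ak}\le M_{ak}\tau$, and Lemma~\ref{lem:psi} gives
\begin{equation}\label{eq:rates}
1\le r_{ak}\le M_{ak}.
\end{equation}
Afterwards $r_{ak}=0$. Let $Q_k$ be the probability law on $(0,\infty)\times[k-1]$ given by
\[
Q_k(\mathrm du,a)=r_{ak}(u)\,e^{-\Gamma_k(u)}\de u.
\]
An $(\cF_k)$-adapted history is \emph{ideal} if $(u_k,p_k)$ has conditional law $Q_k$ given $\cF_{k-1}$. It is \emph{admissible} if the following hold almost surely for each $k\ge2$, conditionally on $\cF_{k-1}$.
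\begin{itemize}
\item[(K1)] The pair $(u_k,p_k)$ can be coupled with $(\hat u,\hat p)\sim Q_k$ so that, with probability at least $1-\eta$, we have $p_k=\hat p$ and $|\log(u_k/\hat u)|\le\eta$.
\item[(K2)] For all $u>0$, $\PP(u_k>u\mid\cF_{k-1})\le e^{-(1-\eta)\Gamma_k(u)}+2n^{-3}$.
\end{itemize}
An ideal history is admissible. Define the \emph{attention history} by Proposition~\ref{prop:det} on $\Omega_k$, and by drawing $(u_k,p_k)$ from $Q_k$ on $\Omega_k^c$.

\begin{proposition}\label{prop:adm}
The attention history is admissible.
\end{proposition}

\begin{proof}
There is nothing to prove outside $\Omega_{k-1}$. On $\Omega_{k-1}$, given $\cF_{k-1}$, the variables $Z_a=Z_{ak}$ are jointly Gaussian and standard, with correlations at most $\gamma$ in absolute value. Put $B_a(\tau)=-s^{-1}\log I_{ak}(\tau)$, so that $R_{ak}=H(B_a)$. The function $B_a$ decreases strictly until $\sigma_a$ and is constant afterwards. Since $\beta\gamma\varepsilon/s=o(\delta)$, (P3) and~\eqref{eq:gZ} show that on $\Omega_k$
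\begin{equation}\label{eq:threshold}
Z_a<B_a(\sigma_k)+\delta\quad(a<k),\qquad Z_{p_k}>B_{p_k}(\sigma_k)-\delta.
\end{equation}

On $\Omega_k$, the event $\sigma_k>\tau$ thus implies $Z_a<B_a(\tau)+\delta$ for all $a$. By Lemmas~\ref{lem:psi} and~\ref{lem:orthant}, this has probability at most $\exp(-e^{-14\sqrt L\delta}\,\Gamma_k+n^{-17})+n^{-10}$. Together with~\eqref{eq:good}, this proves (K2).

For (K1), call a pair $(\tau,a)$ with $\tau<\sigma_a$ \emph{decisive} if
\[
Z_a=B_a(\tau)+\delta,\qquad Z_l\le B_l(\tau)-\delta\quad(l\ne a).
\]
By monotonicity there is at most one decisive pair. Suppose that $(\tau,a)$ is decisive and that $\Omega_k$ holds. The first part of~\eqref{eq:threshold} gives $\sigma_k<\tau$. The second part then gives $p_k=a$ and $B_a(\sigma_k)-B_a(\tau)<2\delta$. As $I_{ak}(\tau)/\tau$ is nondecreasing before $\sigma_a$, we get $\tau/\sigma_k\le e^{2s\delta}$. By Lemma~\ref{lem:psi},
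\[
0\le\log(\Psi(\tau)/u_k)\le14\sqrt L\,\delta\le\eta.
\]

The decisive pair has the sub-probability law
\begin{equation}\label{eq:decisive}
\varphi(B_a+\delta)\,|\mathrm dB_a|\;\PP\bigl(Z_l\le B_l-\delta\text{ for all }l\ne a\bigm|Z_a=B_a+\delta\bigr).
\end{equation}
Restrict attention to pairs with $\Gamma_k\le L$ and $B_a\le y_0$. This discards $Q_k$-mass at most $1/n+nH(y_0)$. For the remaining pairs we have $|B_a|\le y_0$ and $\varphi(B_a)|\mathrm dB_a|=e^{-R_{ak}}\mathrm dR_{ak}$. Lemma~\ref{lem:orthant} applies to the conditional law of $(Z_l)_{l\ne a}$, and it bounds the probability in~\eqref{eq:decisive} below by
\[
\exp\Bigl(-e^{14\sqrt L\delta}\sum_{l\ne a}R_{lk}-n^{-17}\Bigr)-n^{-10}.
\]
So on these pairs~\eqref{eq:decisive} is at least $(1-O(L^{3/2}\delta))\,Q_k$. The decisive pair can therefore be coupled to agree with a sample from $Q_k$ with probability $1-o(\eta)$. With~\eqref{eq:good}, this proves (K1).
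\end{proof}

\section{Number of Clusters: Proof of Theorem~\ref{thm:count}}\label{app:count}

In this appendix the history is any admissible one. Put
\[
G_k(u)=\sum_{a\le k}u\wedge u_a=\int_0^uN_k(v)\de v.
\]

\begin{lemma}\label{lem:Gamma}
We have $G_{k-1}(u)\le\Gamma_k(u)\le G_{k-1}(u)+3\sqrt\theta\,ku$.
\end{lemma}

\begin{proof}
The lower bound follows from $I_{ak}(\tau)\ge\tau\wedge\sigma_a$. For the upper bound, let $J=\lceil\theta^{-1/2}\rceil$ and define $\tau_i$ by $\Psi(\tau_i)=iu/J$. For each $a$, take the least $i$ with $iu/J\ge u\wedge u_a$. By Lemma~\ref{lem:psi},
\[
R_{ak}(u)=\Psi(I_{ak}(\tau_i))\le\Psi(\tau_i)+\Psi'(\tau_i)I_{ak}(\tau_i)\le u\wedge u_a+\frac uJ+\theta u\,\frac{I_{ak}(\tau_i)}{\tau_i}.
\]
Now sum over $a$, using $\sum_aI_{ak}(\tau_i)\le k\tau_i$ for each of the $J$ values of $i$.
\end{proof}

\begin{lemma}\label{lem:fluid}
For all $z\ge1$ and $\zeta>0$ there is $c=c(z,\zeta)>0$ with the following property. If $\theta,\eta\le c$ and $k\le n$, then with probability at least $1-c^{-1}e^{-ck}$,
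\[
\sup_{u\le z/k}\Bigl|\frac{N_k(u)}k-\frac1{1+ku/2}\Bigr|\le\zeta.
\]
\end{lemma}

\begin{proof}
Constants in this proof may depend on $z$. Let $j\le k$ and $u\le(z+1)/k$. By (K1) and Lemma~\ref{lem:Gamma},
\[
\EE[u\wedge u_j\mid\cF_{j-1}]=\int_0^ue^{-\Gamma_j(v)}\de v+O(\eta u)=\int_0^ue^{-G_{j-1}(v)}\de v+O\Bigl(\frac{\eta+\sqrt\theta}k\Bigr).
\]
The increments $u\wedge u_j$ are $O(1/k)$. Fix $\rho\in(0,1)$ and apply the maximal form of Azuma's inequality at the points of a grid in $u$ of mesh $\rho/k$. The sums involved are $k$-Lipschitz in $u$. So with probability at least $1-C\rho^{-1}e^{-c\rho^2k}$, for all such $j$ and $u$,
\[
G_j(u)=\sum_{i=0}^{j-1}\int_0^ue^{-G_i(v)}\de v+O(\rho+\eta+\sqrt\theta).
\]
The function $\bar G_x(u)=2\log(1+xu/2)$ solves $\partial_x\bar G_x(u)=\int_0^ue^{-\bar G_x(v)}\de v$. It therefore satisfies the same relation with error $O(1/k)$. The discrete Gronwall inequality, applied to $\sup_u|G_j-\bar G_j|$, gives
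\[
\sup_{u\le(z+1)/k}|G_k(u)-\bar G_k(u)|=O(\rho+\eta+\sqrt\theta+1/k).
\]
As a function of $ku$, $G_k$ is concave with right derivative $N_k/k\le1$, and $\bar G_k$ has the Lipschitz derivative $(1+ku/2)^{-1}$. Comparing difference quotients bounds the difference of the derivatives on $[0,z]$ by a constant times the square root of the last error. Choose $\rho$ and then $c$ small. For bounded $k$ the claim is vacuous.
\end{proof}

\begin{lemma}\label{lem:tail}
For $0<v\le1/2$, with probability at least $1-Ce^{-c/v}$,
\begin{equation}\label{eq:tail}
e^{-G_k(u)}\le\Bigl(\frac{10}{ku}\Bigr)^{3/2}\qquad\text{for all }k\le n,\ u\le v.
\end{equation}
If $E_v$ denotes this event and $10/v\le K\le n$, then
\begin{equation}\label{eq:late}
\EE\bigl[(N_n(v)-N_K(v))\bone_{E_v}\bigr]\le Cv^{-1}(Kv)^{-2/5}+2n^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
Since $C_0$ is large, Lemma~\ref{lem:fluid} applies with $z=10$ and $\zeta=1/6-0.16$. By a union bound, with the stated probability $N_j(10/j)\ge0.16j$ for all $\lfloor10/v\rfloor\le j\le n$. For $10/k\le u\le v$ take $j=\lfloor10/u\rfloor\in[20,k]$. Then $N_k(u)\ge N_j(10/j)\ge3/(2u)$. Integrating gives~\eqref{eq:tail}, which is trivial when $ku\le10$.

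By (K2) and Lemma~\ref{lem:Gamma}, for $k\ge K$ we have $\PP(u_{k+1}>v,\,E_v)\le(10/(kv))^{7/5}+2n^{-3}$. Summing over $k$ gives~\eqref{eq:late}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
(1) Here $\theta\to0$. By passing to subsequences, we may assume that $ku$ is bounded or tends to infinity. In the first case Lemma~\ref{lem:fluid} gives~\eqref{eq:count}. In the second, fix $z>10$ and let $K=\lfloor z/u\rfloor$. Lemma~\ref{lem:fluid} gives $uN_K(u)\to z/(1+z/2)$ in probability. By~\eqref{eq:late}, $u(N_k(u)-N_K(u))$ has mean at most $Cz^{-2/5}+o(1)$ on an event of probability $1-o(1)$. Let $z\to\infty$.

(2) Suppose that \eqref{eq:count} holds for all sequences with $k\asymp n$ and $u\asymp1/n$. Fix $u=1/(4n)$. By monotonicity of the counts, $G_k(u)=2\log(1+ku/2)+o_\PP(1)$ uniformly in $k\le n$, and
\[
N_n(u)=\sum_{k\le n}e^{-G_{k-1}(u)}+o_\PP(n).
\]
Lemma~\ref{lem:Gamma} gives $\Gamma_k(u)\le1$. By (K2) and Azuma's inequality, $N_n(u)\le\sum_ke^{-\Gamma_k(u)}+o_\PP(n)$. Since $\Gamma_k\ge G_{k-1}$, we reach a contradiction once we show that, with high probability, $\Gamma_k(u)\ge G_{k-1}(u)+c(b)$ for all $k>n/2$ and some $c(b)>0$.

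With high probability, for each $n/4\le k\le n/2$ at most $k/8$ of the first $k-1$ tokens have departed by $u$. The history on $[k-1]$ then has at least $k/2$ singleton blocks at $u$. By (K1), token $k$ joins one of them before $u/2$ with conditional probability at least $(k/2)(u/3)e^{-1}-\eta\ge c$. The parents chosen in this way are distinct. So, with high probability, at least $cn$ tokens $a$ have $u_a>u$ and are joined before $u/2$ by a token of index at most $n/2$.

Let $\Psi(\tau)=u$. Concavity gives $\Psi(\tau/2)\ge u/2$, so these tokens have $I_{ak}(\tau)\ge3\tau/2$ for all $k>n/2$. The Gaussian tail asymptotics give $\Psi(3\tau/2)/u\to(3/2)^{\sqrt2/b}>1$. Summing the excess $R_{ak}(u)-u$ over these $cn$ tokens gives the required bound.
\end{proof}

\section{The Coalescent Limit: Proofs of Theorem~\ref{thm:kingman} and Corollary~\ref{cor:mass}}\label{app:kingman}

We first prove the limit for an ideal history, whose quantities carry a star. We then couple it to the attention history.

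An ideal history can be generated from independent exponential variables $e_{ak}$ with mean one. Token $k$ departs at the first $u$ at which $R^*_{ak}(u)=e_{ak}$ for some $a$, and this $a$ is its parent. Now $R^*_{ak}(u)$ depends only on the mergers in $[k-1]$ before $u$. So, as $u$ increases, each pair of current leaders $a<k$ merges at rate $r^*_{ak}(u)$. For pairs with $k>K$, this remains true conditionally on $\cF_K$.

\subsection{Block sizes and lineages}

For $m\ge1$ set
\[
v_m=2^{-m},\qquad K_m=n\wedge m2^m,\qquad b_m=24m^{61}.
\]
Let $\cB_m(k)\in\cF_k$ be the event that the ideal history on $[k]$ satisfies the inequality in~\eqref{eq:tail} for all indices up to $k$ and all $u\le v_m$, and that its blocks at $v_m$ have at most $b_m$ elements. These events decrease in $k$. Write $\cB_m=\cB_m(K_m)$.

For fixed $m$, put $\mu_k=v_m\wedge(60/k)$, so that
\begin{equation}\label{eq:mu}
\exp\Bigl(\sum_{k\le K_m}\mu_k\Bigr)\le3m^{60}.
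\end{equation}
Call $D\subset[k-1]$ \emph{closed} if it contains every $j<k$ for which $\pi_j^*(u)\in D$ for some $u\le v_m$. By~\eqref{eq:rates}, a closed set has $\sum_{a\in D}r^*_{ak}\le|D|$ on $[0,v_m]$. Suppose that the inequality in~\eqref{eq:tail} holds for the index $k-1$ and all $u\le v_m$. Then, by Lemma~\ref{lem:Gamma}, every closed $\cF_{k-1}$-measurable set $D$ satisfies
\begin{equation}\label{eq:join}
\int_0^{v_m}e^{-\Gamma^*_k}\de u\le\mu_k,\qquad
\PP(u_k^*\le v_m,\ p_k^*\in D\mid\cF_{k-1})\le\mu_k|D|.
\end{equation}

\begin{lemma}\label{lem:blocks}
We have $\PP(\cB_m^c)\le C2^{-m}$. For every $i\in[n]$, $\PP(\pi_i^*(v_{m+1})>K_m)\le Cm^{-3/2}$.
\end{lemma}

\begin{proof}
Fix $a\le K_m$. For $k\ge a$, let $Y_k$ be the number of $j\le k$ with $\pi_j^*(u)=a$ for some $u\le v_m$. Stop this process when the inequality in~\eqref{eq:tail} first fails. Then $Y_a=1$, and by~\eqref{eq:join} the process increases by one at step $k$ with conditional probability at most $\mu_kY_{k-1}$. The mean of $Y_k(Y_k+1)\cdots(Y_k+m-1)$ therefore grows by a factor of at most $1+m\mu_k$ at that step. By~\eqref{eq:mu} and Markov's inequality,
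\[
\PP(Y_{K_m}>b_m)\le m!\,(3m^{60}/b_m)^m\le8^{-m}.
\]
A union bound over $a$ and Lemma~\ref{lem:tail} give the first claim.

Condition on $\cF_K$. While the leader of $i$ lies outside $[K]$, it joins each leader in $[K]$ at rate at least one. Hence $\PP(\pi_i^*(u)>K\mid\cF_K)\le e^{-G^*_K(u)}$. The second claim follows from Lemma~\ref{lem:tail}, and it is trivial if $K_m=n$.
\end{proof}

Fix $m_0$ and the positions $i_1,\dots,i_r$. Let $\cG$ be the event that, for all $m\ge m_0$, the event $\cB_m$ holds and $\pi^*_{i_\ell}(v_{m+1})\le K_m$ for all $\ell$. By Lemma~\ref{lem:blocks}, $\PP(\cG^c)\le Crm_0^{-1/2}$. On $\cG$, by~\eqref{eq:rates},
\begin{equation}\label{eq:linrate}
r^*_{ak}(u)\le b_m\quad\text{whenever }m\ge m_0,\ u\in(v_{m+1},v_m]\text{ and }k=\pi^*_{i_\ell}(u-).
\end{equation}
The event $\cG$ is not adapted to the clock. We use~\eqref{eq:linrate} by counting only those mergers that occur while their rate is at most $b_m$. The expected number of such mergers is bounded by integrating $b_m$.

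\begin{proposition}\label{prop:ideal}
In an ideal history, the merger times of $i_1,\dots,i_r$ converge in distribution to those of Kingman's coalescent.
\end{proposition}

\begin{proof}
By~\eqref{eq:linrate}, the probability that $\cG$ holds and two of these tokens merge before $v_{m_0}$ is at most $r^2\sum_{m\ge m_0}b_mv_m$. So, outside an event whose probability tends to zero as $m_0\to\infty$, uniformly in $n$, their leaders at $v_{m_0}$ are distinct and at most $K=m_02^{m_0}$.

From then on, split the rate of each pair of leaders as $1+(r^*_{ak}-1)$. Fix $\bar u<\infty$. Since $I^*_{ak}(\tau)\le K\tau$ for $k\le K$, the expected number of mergers in $[K]$ before $\bar u$ that are due to the second term is at most
\[
K^2\sup_{\Psi(\tau)\le\bar u}\bigl(\Psi(K\tau)-\Psi(\tau)\bigr)
=K^2\sup_{H(y)\le\bar u}\bigl(H(y-s^{-1}\log K)-H(y)\bigr).
\]
This tends to zero because $s\to\infty$. Until the first such merger, the partition of the $r$ tokens evolves as Kingman's coalescent started at $v_{m_0}$. Let $n\to\infty$, and then $m_0,\bar u\to\infty$.
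\end{proof}

\subsection{Coupling with the attention history}

\begin{lemma}[Stability of the departure law]\label{lem:lip}
For any two histories on $[k-1]$, one of them starred, and any $v>0$,
\[
|Q_k-Q_k^*|\bigl((0,v]\times[k-1]\bigr)\le8\sum_{j<k}\int_0^ve^{-\Gamma_k^*(u)}\,\bone\{\pi_j(u)\ne\pi_j^*(u)\}\de u.
\]
\end{lemma}

\begin{proof}
Each law is that of the first point of independent Poisson processes, with rates $r_{ak}$ or $r^*_{ak}$. Couple these through the common rates $r_{ak}\wedge r_{ak}^*$. This bounds the left side by $2\sum_a\int S\,|r_{ak}-r^*_{ak}|\de u$, where $S=e^{-\Gamma_k^*}\bone_{(0,v]}$ is nonincreasing. Put $\Delta_a=|M_{ak}-M^*_{ak}|$. Since $\sum_a\Delta_a\le2\#\{j<k:\pi_j\ne\pi_j^*\}$, it suffices to prove that
\begin{equation}\label{eq:lip}
\int S\,|r_{ak}-r_{ak}^*|\de u\le2\int S\,\Delta_a\de u.
\end{equation}

Once $a$ has departed in one of the histories, $|r_{ak}-r^*_{ak}|\le\Delta_a$ by~\eqref{eq:rates}. Before that, use the time $\tau$, in which $r_{ak}\de u=\Psi'(I_{ak})M_{ak}\de\tau$. Let $M^\lambda$, $\lambda\in[0,1]$, interpolate linearly between $M_{ak}$ and $M^*_{ak}$, and let $I^\lambda\ge\tau$ be its integral. By concavity of $\Psi$,
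\[
\bigl|\partial_\lambda\bigl(\Psi'(I^\lambda)M^\lambda\bigr)\bigr|\le\Psi'(I^\lambda)\Delta_a+\bigl(-\partial_\tau\Psi'(I^\lambda)\bigr)\int_0^\tau\Delta_a.
\]
Multiply by $S$ and integrate in $\tau$. By Fubini's theorem and the monotonicity of $S$, the second term contributes no more than the first. Finally $\Psi'(I^\lambda)\de\tau\le\Psi'(\tau)\de\tau=\mathrm du$. Integrating in $\lambda$ gives~\eqref{eq:lip}.
\end{proof}

We build an ideal history alongside the attention history. At step $k$, use (K1) to couple $(u_k,p_k)$ with $(\hat u,\hat p)\sim Q_k$. Then couple $(\hat u,\hat p)$ maximally with $(u_k^*,p_k^*)\sim Q_k^*$. Say that $k\ge2$ is \emph{matched} if $p_k=p_k^*$ and $|\log(u_k/u_k^*)|\le\eta$. Token $1$ counts as matched.

\begin{proposition}\label{prop:match}
With probability $1-o(1)$, every token in the ideal lineages of $i_1,\dots,i_r$ is matched.
\end{proposition}

\begin{proof}
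\emph{Step 1. The effect of earlier errors.}
Fix a horizon $v$. Call $k$ \emph{faulty} if it is not matched and either $u_k^*\le v$ or $u_k\le e^{-\eta}v$. Call $j$ \emph{damaged} if $\pi_j^*(u)$ is faulty for some $u\in[0,v]$. Let $D_k$ be the number of damaged tokens in $[k]$.

If $k$ is faulty, then either the coupling in (K1) failed, or the maximal coupling failed with $\hat u\wedge u_k^*\le v$. The second event has conditional probability at most the left side of Lemma~\ref{lem:lip}.

Let $\bar b$ be the largest size of an ideal block of $[k-1]$ at $v$, and let $j<k$ be undamaged. Then $j$ has at most $\bar b$ ideal leaders during $[0,v]$. All but the last are matched, and the last does not depart in the attention history before $e^{-\eta}v$. So $\pi_j$ and $\pi_j^*$ differ on a subset of $[0,v]$ of measure at most $2\eta v\bar b$. Lemma~\ref{lem:lip} gives
\begin{equation}\label{eq:faulty}
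\PP(k\text{ faulty}\mid\cF_{k-1})\le\eta+8D_{k-1}\int_0^ve^{-\Gamma_k^*}\de u+16\eta kv\bar b.
\end{equation}

\smallskip\noindent\emph{Step 2. Few tokens are damaged.}
Take $v=v_m$ and $k\le K_m$. The damaged tokens in $[k-1]$ form a closed set. Token $k$ is damaged only if it is faulty or joins this set by $v_m$ in the ideal history. By~\eqref{eq:join} and~\eqref{eq:faulty}, on $\cB_m(k-1)$,
\[
\PP(k\text{ damaged}\mid\cF_{k-1})\le9\mu_kD_{k-1}+17\eta mb_m.
\]
Iterating and using~\eqref{eq:mu}, we get for all $k\le K_m$
\begin{equation}\label{eq:damage}
\EE[D_k\bone_{\cB_m(k)}]\le C\eta m^{602}k,\qquad\PP(k\text{ damaged},\ \cB_m)\le C\eta m^{602}.
\end{equation}

\smallskip\noindent\emph{Step 3. A given lineage avoids them.}
Let $i=i_\ell$ and $m\ge m_0$. Suppose that $\cG$ holds and that the ideal lineage of $i$ contains an unmatched token $j$ with $u_j^*\in(v_{m+1},v_m]$. Then $j\le K_m$, and $j$ is faulty for the horizon $v_m$. So the first element of the lineage that lies in $[K_m]$ is damaged, and it is reached before $v_m$.

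If $i\le K_m$, this element is $i$, and~\eqref{eq:damage} bounds the probability. If $i>K_m$, condition on $\cF_{K_m}$, which determines $\cB_m$ and the damaged tokens in $[K_m]$. By~\eqref{eq:linrate}, the probability is at most
\[
\EE[D_{K_m}\bone_{\cB_m}]\sum_{m'\ge m}b_{m'}v_{m'}\le C\eta m^{664}.
\]
The sum of these bounds over $\ell$ and over $m\le\lceil3\log_2n\rceil$ is $O(r\eta L^{665})=o(1)$. Larger $m$ can be ignored, because the first ideal merger occurs at total rate $\binom n2$ and so precedes $n^{-3}$ with probability at most $1/n$.

\smallskip\noindent\emph{Step 4. The last mergers.}
On $\cG$, the tokens of the lineages with $u_j^*>v_{m_0}$ lie in $[K]$, where $K=m_02^{m_0}$. Fix a horizon $v$ and apply~\eqref{eq:faulty} to the first faulty token, for which $D_{k-1}=0$. The probability that $[K]$ contains a faulty token is at most $K\eta(1+16K^2v)=o(1)$. Since $\Gamma_k^*(v)\ge v$, all of $u_2^*,\dots,u_K^*$ are at most $v$ with probability at least $1-Ke^{-v}$. Outside these two exceptional events all of $[K]$ is matched. Let $n\to\infty$, then $v\to\infty$, and then $m_0\to\infty$.
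\end{proof}

\subsection{Conclusion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:kingman}]
Two tokens first share a block when both have reached the first common element of their lineages. On the event of Proposition~\ref{prop:match}, the lineages of $i_1,\dots,i_r$ are the same in both histories, and the departure times along them agree up to factors $e^{\pm\eta}$. The merger times therefore agree up to the same factors, and Proposition~\ref{prop:ideal} gives the first claim. The second claim follows from Theorem~\ref{thm:merge}, because the variables $U^{\rm K}_{\ell\ell'}$ have no atoms.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mass}]
Apply Lemma~\ref{lem:tail} with a small $v\le u$ and then a large $K$. It shows that, with probability arbitrarily close to one as $n\to\infty$, all leaders at $u$ lie in $[K]$.

Fix $K$. For $a\le K$, let $F_a$ be the fraction of the $n$ tokens that lie in the cluster of $a$. Consider a monomial in $F_1,\dots,F_K$, multiplied by the indicator that the clusters induce a given partition of $[K]$. Its mean is the probability of an event determined by the partition of the tokens $1,\dots,K$ and of finitely many independent uniform positions. These positions are all distinct with probability $1-o(1)$.

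Theorem~\ref{thm:kingman} holds for every sequence of distinct positions, so it holds uniformly in the positions. The mean therefore converges to the corresponding moment for Kingman's coalescent. Since the $F_a$ are bounded, this proves the joint convergence. Statements (1) and (2) follow from the facts recalled in Section~\ref{sec:setup}. Statement (3) follows from $\PP(N_n(u)=1)\to\PP(N(u)=1)$.
\end{proof}

\end{document}
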